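# Sharpness of the Proximal Condition in Decentralized ADMM with Time-varying Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized ADMM of Zhang, Ahmad and Wang, whose edge penalties increase over time in order to mask encrypted messages. Its $O(1/T)$ rate for the averaged iterate requires the proximal matrix to dominate the penalty-weighted Laplacian. For constant penalties, this requirement can be relaxed by a factor $\sigma=4/3$, and the rate stays independent of the number $N$ of agents. We show that for nondecreasing penalties no fixed factor $\sigma>1$ has this property. For convex differentiable objectives and $1<\sigma\le 4/3$, the worst-case constant in the rate lies between $\frac12\sigma^{N-1}$ and $\frac12e^{h(\sigma)(N-1)}$, where $h(\sigma)/\ln\sigma\to1$ as $\sigma\to1$. Suppose next that each penalty grows by at most a large factor $\kappa$. Then the constant is bounded in $N$ up to a relaxation of order $\kappa^{-1/2}$, and is exponential in $N$ beyond one of order $\kappa^{-1/3}$. The range in between is left open. These lower bounds use unequal proximal coefficients. With equal coefficients, we obtain exponential growth for unrestricted $\kappa$ and polynomial growth for a sufficiently large fixed $\kappa$.

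## I. Introduction

Many tasks in sensor networks, power systems and machine learning ask $N$ agents to solve

$$\min_{y\in\mathbb R^D}\ \sum_{i=1}^N f_i(y),\tag{1}$$

where only agent $i$ knows $f_i$. The alternating direction method of multipliers (ADMM) is a standard tool for this problem [1], and its proximal Jacobian form lets all agents update in parallel [2]. Zhang, Ahmad and Wang [3] made this form compatible with Paillier encryption by writing each edge penalty as a product of two secret, time-varying factors. They proved convergence and an $O(1/T)$ rate under two conditions. Condition A says that the penalties are nondecreasing and bounded. Condition B says that the proximal matrix dominates the Laplacian formed from the upper bounds on the penalties.

Condition B limits the step sizes, and there is good reason to expect that it can be improved. With constant penalties, the iteration is a diagonally scaled Chambolle–Pock method [4]. For that method, the corresponding condition has since been relaxed by a factor of $4/3$ [5]–[7], and other extrapolation parameters have been treated as well [7], [8]. In particular, Banert, Upadhyaya and Giselsson [7] prove an ergodic $O(1/T)$ rate up to the factor $4/3$ in Hilbert spaces, so their bound does not depend on the dimension.

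Time-varying penalties and metrics have their own literature [9]–[13]. It works with positive semidefinite metrics, which here is what Condition B provides. Gu and Yamashita [14] prove convergence with proximal terms that are both indefinite and variable. We are not aware of a result deciding whether a dimension-free rate survives when the enlarged step sizes are combined with monotone penalties. The question is natural for a network. Even if every edge changes its penalty only once, the total amount of change grows with the number of agents.

*Contributions:* We prove that the dimension-free rate does not survive, so that Condition B is sharp for rates that are uniform in $N$. If it is relaxed by any factor $\sigma\in(1,4/3]$, the constant in the $O(1/T)$ rate can be multiplied by almost $\sigma$ at every edge of a path. We also prove an upper bound for all graphs whose exponent matches this one to first order in $\sigma-1$. Hence the admissible relaxation is exactly $1+O(1/N)$, and at $\sigma=1+c/N$ the worst-case constant tends to $e^c/2$. On the positive side, the full factor $4/3$ remains available when no penalty grows more than fourfold. We also give lower bounds for bounded penalty growth and for identical proximal coefficients. All results concern exact arithmetic and the worst schedule allowed by Condition A.

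## II. ADMM with Time-varying Penalties under a Relaxed Condition

### A. Problem Formulation

The agents are the vertices of a connected undirected graph with $N\ge2$ vertices. Let $A$ be its edge-node incidence matrix, tensored with $I_D$, and put $f(x)=\sum_i f_i(x_i)$. Then (1) amounts to minimizing $f(x)$ subject to $Ax=0$. We keep the assumptions of [3].

**Assumption 1.** Every $f_i:\mathbb R^D\to\mathbb R$ is convex and of class $C^1$.

**Assumption 2.** The Lagrangian $f(x)+\lambda^TAx$ has a saddle point $(x^*,\lambda^*)$.

We write $\|v\|_M^2=v^TMv$ for every symmetric $M$, including indefinite ones.

### B. The Algorithm and Its Worst-case Constant

Let $\gamma_i>0$ be the proximal coefficients, and let $Q=\mathrm{diag}(q_i)\otimes I_D$ with $q_i=1+\gamma_i$. Let $\rho^t=\mathrm{diag}(\rho_e^t)\otimes I_D$ hold the edge penalties at time $t$, and put $L_t=A^T\rho^tA$. Starting from $x^0$ and $\lambda^{-1}=0$, Algorithm I of [3] is

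$$\begin{aligned}\lambda^t&=\lambda^{t-1}+\rho^tAx^t,\\ 0&=\nabla f(x^{t+1})+A^T\lambda^t+L_tx^t+Q(x^{t+1}-x^t).\end{aligned}\tag{2}$$

The encrypted algorithm of [3] computes the same iterates up to rounding.

**Condition A.** There is a penalty matrix $\bar\rho$ with $0\prec\rho^0\preceq\rho^1\preceq\cdots\preceq\bar\rho$.

**Condition B($\sigma$).** The matrix $\bar L=A^T\bar\rho A$ satisfies $\bar L\preceq\sigma Q$.

Condition B of [3] is the strict form of B(1). The rate in [3] concerns the quantity

$$\mathrm{gap}_T=f(\bar x^T)+\lambda^{*T}A\bar x^T-f(x^*),\qquad \bar x^T=\frac1T\sum_{t=1}^Tx^t.$$

We measure it against the initial value of the Lyapunov function of [3],

$$R^2=\|x^0-x^*\|_Q^2+\|\lambda^0-\lambda^*\|^2_{(\rho^0)^{-1}}.$$

**Definition 1.** An *instance* consists of a graph, a dimension $D$, objectives and a saddle point as in Assumptions 1 and 2, proximal coefficients, an initial state, and penalties satisfying Condition A. It has *type* $(\sigma,\kappa)$ if it satisfies B($\sigma$) and $\bar\rho\preceq\kappa\rho^0$. The value $\kappa=\infty$ means that the last restriction is absent. We define

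$$C_N(\sigma,\kappa)=\sup\frac{T\cdot\mathrm{gap}_T}{R^2},$$

where the supremum is over $T\ge1$ and all $N$-agent instances of type $(\sigma,\kappa)$ with $R>0$.

### C. Convergence Analysis

We first record what can be guaranteed beyond Condition B. For $1\le\sigma\le4/3$, put

$$d=1-\frac1\sigma,\qquad h(\sigma)=\frac{\sigma-1}{(1-\sqrt d)(1-\sigma\sqrt d)}.$$

Then $h(\sigma)\le6(\sigma-1)$, and $h(\sigma)=\sigma-1+O((\sigma-1)^{3/2})$.

**Theorem 1.** *For $1\le\sigma\le4/3$,*

$$C_N(\sigma,\infty)\le\tfrac12e^{h(\sigma)(N-1)}.$$

*If $\sigma<4/3$, the iterates of every instance of type $(\sigma,\infty)$ converge to a saddle point.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *For $4\le\kappa<\infty$, let $\sigma_\kappa=\kappa/(\kappa-\sqrt\kappa+1)$. Then $C_N(\sigma_\kappa,\kappa)\le\sigma_\kappa/2\le2/3$ for every $N$.*

*Proof:* See Appendix B. ∎

**Remark 1.** Since $\sigma_4=4/3$, Theorem 2 extends the step-size range of [7] to all nondecreasing penalties that grow by a factor of at most four. For large $\kappa$, we have $\sigma_\kappa=1+\kappa^{-1/2}+O(\kappa^{-3/2})$.

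**Remark 2.** Both proofs start from the one-step inequality of [3]. Compensating an indefinite term with a multiple of the squared constraint residual is a device from the constant-parameter analyses, such as [5]. The treatment of summable metric changes follows [10], [11]. Our additions are the trace bound in Theorem 1 and the edgewise inequality in Theorem 2.

## III. Lower Bounds

We now show that the exponential factor in Theorem 1 is necessary.

### A. A Path Network

**Theorem 3.** *Let $1<\sigma\le4/3$, let $n\ge40/(\sigma-1)$ be an integer, and let $N\ge2$. There is an instance of type $(\sigma,n^3)$ on the path with $N$ agents, with $D=1$ and geometrically increasing $q_i$, such that at $T=nN-2$,*

$$T\cdot\mathrm{gap}_T\ \ge\ \tfrac12\Big[\sigma\Big(1-\frac{16}n\Big)\Big]^{N-1}R^2\ \ge\ \tfrac12\sigma^{(N-1)/2}R^2.$$

*Each penalty changes exactly once.*

*Proof:* See Appendix C. ∎

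The mechanism is as follows. An agent at distance $H$ from the solution contributes $qH^2$ to the Lyapunov function. If the penalty on its outgoing edge jumps to about $\sigma q$, the multiplier becomes about $\sigma qH$ and contributes about $\sigma qH^2$. The agent overshoots, but a steep wall in its objective stops it at the solution. The next agent has a much larger $q$, so it absorbs the multiplier slowly and almost without loss. Its own outgoing penalty is then raised, and the process repeats.

**Corollary 1.** *For $1<\sigma\le4/3$,*

$$\tfrac12\sigma^{N-1}\le C_N(\sigma,\infty)\le\tfrac12e^{h(\sigma)(N-1)}.$$

*For a sequence $\sigma_N\in(1,4/3]$, the constants $C_N(\sigma_N,\infty)$ are bounded if and only if $\sigma_N=1+O(1/N)$. For every $c>0$,*

$$\lim_{N\to\infty}C_N(1+c/N,\infty)=\tfrac12e^c.$$

*Proof:* Let $n\to\infty$ in Theorem 3, and combine the result with Theorem 1 and the two estimates on $h$. ∎

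**Corollary 2.** *Let $\sigma^*(\kappa)$ be the supremum of the $\sigma$ for which $\sup_NC_N(\sigma,\kappa)<\infty$. For $120^3\le\kappa<\infty$,*

$$\frac{\kappa}{\kappa-\sqrt\kappa+1}\le\sigma^*(\kappa)\le1+\frac{40}{\lfloor\kappa^{1/3}\rfloor}.$$

*Proof:* The constant $C_N$ is nondecreasing in both arguments. Apply Theorem 2, and Theorem 3 with $n=\lfloor\kappa^{1/3}\rfloor$ and $\sigma=1+40/n$. ∎

On a finite network with $\sigma<4/3$, the growth is transient by Theorem 1. In infinite dimensions, convergence itself fails, although it holds for constant steps when $\sigma<4/3$ [7].

**Corollary 3.** *Let $\sigma$ and $n$ be as in Theorem 3. On $\ell^2$ there exist an operator $A$ with $\|A\|^2\le\sigma$, a proper closed convex function $f\ge0=f(0)$, and diagonal operators $n^{-3}I\preceq\rho^0\preceq\rho^1\preceq\cdots\preceq I$ with the following property. Iteration (2), with $Q=I$ and subgradients in place of gradients, has an unbounded trajectory.*

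*Proof:* See the end of Appendix C. ∎

### B. Identical Proximal Coefficients

The spread of the $q_i$ in Theorem 3 is not needed to rule out a uniform rate. We may give all agents the same proximal coefficient and all edges the same penalty interval.

**Theorem 4.** *Let $\sigma$ and $n$ be as in Theorem 3. For infinitely many $N$, there is an instance of type $(\sigma,n^3)$ on a tree with $N$ agents in which $D=1$, all $\gamma_i=1$, and $\rho^0,\bar\rho$ are multiples of the identity. For some $T\le n(1+\log_2N)$, it satisfies*

$$T\cdot\mathrm{gap}_T\ge\tfrac12(N/2)^{\ln\sigma/(4\ln n)}R^2.$$

*Proof:* See Appendix D. ∎

If the penalty ratio is unrestricted, exponential growth also occurs with identical coefficients.

**Theorem 5.** *Let $\sigma>1$, $N\ge9$ and $k=\lfloor(N-5)/4\rfloor$. There is an $N$-agent instance of type $(\sigma,\infty)$ with $D=2$, all $\gamma_i=1$, $x^*=0$ and all $\|x_i^0\|\le1$, such that for some $T$,*

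$$T\cdot\mathrm{gap}_T\ge\frac{\sigma^k}{17}R^2\qquad\text{and}\qquad\max_i\|x_i^{T-1}\|\ge\tfrac12\sigma^{k/2}.$$

*Proof:* See Appendix E. ∎

**Remark 3.** In Theorems 3 and 4, the horizon is short enough that $\mathrm{gap}_T/R^2$ itself tends to infinity with $N$. Theorem 5 gives no bound on $T$, but there the states themselves become exponentially large. This matters for an encrypted implementation, which stores states as integers of fixed length [3].

## IV. Conclusions

The factor $4/3$ available for constant penalties cannot be carried over, with a rate uniform in the network size, to the nondecreasing penalties of [3]. For such a rate, Condition B can be relaxed by a factor $1+O(1/N)$ and no more. We determined the exponential cost of a larger relaxation to first order in $\sigma-1$. A bound $\kappa$ on the growth of the penalties restores some room, and restores all of it when $\kappa\le4$. We have not determined the exact order of $\sigma^*(\kappa)-1$, which lies between $\kappa^{-1/2}$ and $\kappa^{-1/3}$.

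## APPENDIX

### A. Proof of Theorem 1

The idea is to charge each increase of a Lyapunov function to the increase of $\mathrm{tr}(Q^{-1}L_t)$.

Put $u^t=x^t-x^*$ and $\mu^t=\lambda^t-\lambda^*$, and let

$$F(u)=f(x^*+u)-f(x^*)+\lambda^{*T}Au.$$

Then $F$ is convex and $F\ge0=F(0)$. By Jensen's inequality, $T\cdot\mathrm{gap}_T\le\sum_{t=1}^TF(u^t)$. Define

$$\begin{aligned}W_t&=\|\mu^t\|^2_{(\rho^t)^{-1}}+\|u^t\|^2_{Q-L_t},\\ U_t&=\|\mu^t\|^2_{(\rho^t)^{-1}}+2\langle\mu^t,Au^{t+1}\rangle+\|u^{t+1}\|_Q^2.\end{aligned}$$

The following lemma restates the basic estimate of [3]. It does not use Condition B.

**Lemma 1.** *Under Condition A, we have $W_{t+1}\le U_t$ and $U_t\ge\|u^{t+1}\|^2_{Q-L_t}$. Moreover,*

$$2F(u^{t+1})+U_t+\|u^{t+1}\|^2_{L_t}+\|u^{t+1}-u^t\|^2_{Q-L_t}\le W_t.\tag{3}$$

*Proof:* Write $u=u^t$ and $v=u^{t+1}$. Since $Ax^*=0$, equation (2) gives $\nabla F(v)=-A^T\mu^t-L_tu-Q(v-u)$. Insert this into $2F(v)\le2\langle\nabla F(v),v\rangle$ and use

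$$\begin{aligned}-2v^TQ(v-u)&=\|u\|_Q^2-\|v\|_Q^2-\|v-u\|_Q^2,\\ -2v^TL_tu&=\|v-u\|_{L_t}^2-\|u\|_{L_t}^2-\|v\|_{L_t}^2.\end{aligned}$$

This gives (3). Expanding $\mu^{t+1}=\mu^t+\rho^{t+1}Av$ gives

$$W_{t+1}=\|\mu^t\|^2_{(\rho^{t+1})^{-1}}+2\langle\mu^t,Av\rangle+\|v\|_Q^2\le U_t.$$

Finally, $U_t=\|\mu^t+\rho^tAv\|^2_{(\rho^t)^{-1}}+\|v\|^2_{Q-L_t}$. ∎

Now put $\nu=\sqrt d$ and $\theta=d/(1-\sqrt d)$. Since $d\le1/4$, we have $\theta+\nu\le1$ and $\sigma\nu\le2/3$. If $d>0$, then $1/\theta+1/\nu=1/d$. So $Q-L_t\succeq-dL_t$ and Young's inequality give

$$\|u^{t+1}-u^t\|^2_{Q-L_t}\ge-\theta\|u^t\|^2_{L_t}-\nu\|u^{t+1}\|^2_{L_t}.\tag{4}$$

For $d=0$, this inequality is immediate. Set

$$V_t=W_t+\theta\|u^t\|^2_{L_t},\qquad Z_t=U_t+(1-\nu)\|u^{t+1}\|^2_{L_t}.$$

Lemma 1 and (4) give

$$2F(u^{t+1})+Z_t\le V_t,\qquad Z_t\ge(1-\sigma\nu)\|u^{t+1}\|_Q^2.\tag{5}$$

In particular, $V_t\ge0$.

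Let $\eta_t$ be the largest eigenvalue of $Q^{-1}(L_{t+1}-L_t)$. Since $\theta\le1-\nu$,

$$V_{t+1}\le Z_t+\theta\eta_t\|u^{t+1}\|_Q^2\le\Big(1+\frac{\theta\eta_t}{1-\sigma\nu}\Big)Z_t.\tag{6}$$

The number $\eta_t$ does not depend on $D$, so we may compute it with $D=1$. The increments of $L_t$ are positive semidefinite, and $\bar L$ has rank $N-1$. Therefore

$$\sum_t\eta_t\le\mathrm{tr}(Q^{-1}\bar L)\le\sigma(N-1).$$

It follows that $\Pi_t=\prod_{s<t}\big(1+\theta\eta_s/(1-\sigma\nu)\big)$ is at most $e^{h(\sigma)(N-1)}$. By (5) and (6),

$$\frac{2F(u^{t+1})}{\Pi_t}+\frac{V_{t+1}}{\Pi_{t+1}}\le\frac{V_t}{\Pi_t}.$$

Summing over $t$ and using $V_0\le R^2$ proves the bound.

For convergence, let $\sigma<4/3$ and run the same argument with the parameters belonging to $4/3$, namely $\theta=\nu=1/2$. The difference between the two sides of (4) is then

$$\|u^{t+1}-u^t\|^2_{Q-3L_t/4}+\tfrac14\|u^{t+1}+u^t\|^2_{L_t}.$$

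Keeping this term next to $2F(u^{t+1})$ shows that it is summable. Since $Q-3L_t/4\succeq(1-3\sigma/4)Q$ and $L_t\succeq L_0$, we obtain $x^{t+1}-x^t\to0$ and $Ax^t\to0$.

The quantity $V_t=\|\mu^t\|^2_{(\rho^t)^{-1}}+\|u^t\|^2_{Q-L_t/2}$ is equivalent to $\|u^t\|^2+\|\mu^t\|^2$, uniformly in $t$. Thus the iterates are bounded, and by (2) every cluster point is a saddle point. Take such a point as $(x^*,\lambda^*)$. The nonincreasing sequence $V_t/\Pi_t$ then has a subsequence tending to zero, so $V_t\to0$. ∎

### B. Proof of Theorem 2

Here we use a correction term that does not depend on time. Put $p=\kappa^{-1/2}$, so that $1/\sigma_\kappa=1-p+p^2$. For $s\in[p^2,1]$ and real $y,z$, we have

$$sy^2+(1/\sigma_\kappa-s)(y-z)^2\ge p(y^2-z^2).\tag{7}$$

Indeed, the difference of the two sides is a quadratic form with diagonal entries $(1-p)^2$ and $1+p^2-s$. Its determinant is $(s-p^2)(1-s)\ge0$.

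Apply (7) to each coordinate of each edge, with $s=\rho_e^t/\bar\rho_e$, and sum with weights $\bar\rho_e$. Since $Q\succeq\bar L/\sigma_\kappa$, we obtain

$$\|u^{t+1}\|^2_{L_t}+\|u^{t+1}-u^t\|^2_{Q-L_t}\ge p\|u^{t+1}\|^2_{\bar L}-p\|u^t\|^2_{\bar L}.$$

By Lemma 1, the function $V_t=W_t+p\|u^t\|^2_{\bar L}$ satisfies $2F(u^{t+1})+V_{t+1}\le V_t$. It is nonnegative because $Q-L_t+p\bar L\succeq p^2\bar L$. Finally, $L_0\succeq p^2\bar L$ and $(p-p^2)\sigma_\kappa=\sigma_\kappa-1$ give

$$V_0\le R^2+(p-p^2)\|u^0\|^2_{\bar L}\le\sigma_\kappa R^2.$$

Summing over $t$ proves the theorem. ∎

### C. Proof of Theorem 3

We write down an exact trajectory for nonsmooth objectives and then smooth them. For proper closed convex $f_i$, we read (2) with subgradients. Each state update is then a proximal step, which also makes sense for zero penalties.

**Lemma 2.** *Let the $f_i$ be proper, closed and convex, with $f_i\ge0=f_i(0)$. Their Moreau envelopes*

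$$f_i^\tau(x)=\min_y\Big\{f_i(y)+\frac{\|x-y\|^2}{2\tau}\Big\}$$

*are nonnegative, vanish at $0$, and satisfy Assumptions 1 and 2 with saddle point $(0,0)$. As $\tau\to0$, each iterate of (2) for the $f_i^\tau$ tends to the corresponding iterate for the $f_i$. Also, $f_i^\tau\to f_i$ uniformly near every point around which $f_i$ is affine.*

*Proof:* The envelope is convex and $C^1$, and it has the same minimum and minimizers as $f_i$. For $s>0$, it satisfies [15]

$$\mathrm{prox}_{sf_i^\tau}(x)=x+\frac s{s+\tau}\big(\mathrm{prox}_{(s+\tau)f_i}(x)-x\big).$$

These maps are nonexpansive and converge pointwise to $\mathrm{prox}_{sf_i}$. The claim about the iterates follows by induction. Near a point around which $f_i$ is affine with gradient $g$, we have $f_i^\tau=f_i-\tau\|g\|^2/2$ for small $\tau$. ∎

**Lemma 3.** *Let $\varphi=\pi/(2n)$ and $\omega=\sin\varphi$, with $n\ge2$. Consider*

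$$y^1=G+J,\qquad y^{j+1}=y^j+G-\omega^2(S^j+y^j),\qquad S^j=\sum_{i=1}^jy^i.\tag{8}$$

*Its solution is*

$$\begin{aligned}S^j&=\frac G{\omega^2}\big(1-\cos^j\varphi\,\cos j\varphi\big)+\frac J\omega\cos^{j-1}\varphi\,\sin j\varphi,\\ y^j&=\frac G\omega\cos^{j-1}\varphi\,\sin j\varphi+J\cos^{j-2}\varphi\,\cos j\varphi.\end{aligned}$$

*Proof:* The recursion reads $S^{j+1}-2\cos^2\varphi\,S^j+\cos^2\varphi\,S^{j-1}=G$, with $S^0=0$ and $S^1=G+J$. Its characteristic roots are $e^{\pm\mathrm i\varphi}\cos\varphi$, and $G/\omega^2$ is a particular solution. This gives $S^j$, and $y^j=S^j-S^{j-1}$. ∎

*Step 1: The network.* Take $\varphi$ and $\omega$ as in Lemma 3. Since $n\ge40/(\sigma-1)\ge120$,

$$\frac{1.5}n\le\omega\le\frac{1.6}n\le\frac{\sigma-1}{25},\qquad\cos^n\varphi\ge1-\omega,\qquad\cos3\varphi\ge1-\omega.$$

Put

$$\Lambda=\Big\lfloor\frac{\sigma}{\omega^2(1+\omega)^2}\Big\rfloor,\qquad\varepsilon=\frac1\Lambda,\qquad a=\Lambda\omega^2,\qquad b=\frac{\omega^3}2.$$

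Then $\sigma(1-2\omega)\le a\le\sigma/(1+\omega)^2$. Let $a_k=\Lambda(\omega^2-b)$ for $k<N-1$, and let $a_{N-1}=a$. These numbers satisfy $1\le a_k\le a$, so $\varepsilon\le\omega^2$.

Agent $k$ has $q_k=2\Lambda^{k-1}$. Edge $k$ goes from agent $k$ to agent $k+1$. Its penalty is $bq_k$ before the time

$$t_k=1+(k-1)n,$$

and is $a_kq_k$ from then on. We take $\bar\rho_k=aq_k$. The penalty ratio is $a/b\le8/(3\omega^3)\le n^3$. Summing

$$(x_k-x_{k+1})^2\le(1+\sqrt\varepsilon)x_k^2+(1+1/\sqrt\varepsilon)x_{k+1}^2\tag{9}$$

with weights $aq_k$ gives $\bar L\preceq a(1+\sqrt\varepsilon)^2Q\preceq\sigma Q$. So the instance has type $(\sigma,n^3)$.

Let $f_k(x)=q_kc_kx$ for $x\ge0$ and $f_k(x)=+\infty$ otherwise, with slopes $c_k\ge0$ chosen below. Define

$$w_k^t=\frac{\lambda_k^t+\rho_k^t(x_k^t-x_{k+1}^t)}{q_k},\qquad w_0^t=w_N^t=0.$$

The state update in (2) becomes

$$x_k^{t+1}=\big[x_k^t-w_k^t+\varepsilon w_{k-1}^t-c_k\big]_+.\tag{10}$$

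*Step 2: A candidate trajectory.* Put

$$r=(1-3\omega)\,\omega\cos^{n-1}\varphi\ \ge\ (1-4\omega)\omega,\qquad H_k=(1-2b)r^{k-1}.$$

For $1\le k\le N-1$, let $y_k^j$ and $S_k^j$ solve (8) for $1\le j\le n_k$, with $J_k=\varepsilon a_kH_k$ and

$$(G_k,n_k)=\begin{cases}\big((1-3\omega)\omega^2H_k,\ n\big),&k<N-1,\\[2pt] \big(\tfrac12(1-3\omega)\omega^2H_k,\ 2n-3\big),&k=N-1.\end{cases}$$

For $j>n_k$, set $y_k^j=0$ and $S_k^j=S_k^{n_k}$. Up to the time $T=t_{N-1}+2n-3=nN-2$, our candidate is

$$x_1^0=1,\qquad x_1^1=H_1,\qquad x_{k+1}^{t_k+j}=y_k^j\quad(j\ge1),$$

with all other states equal to zero. Lemma 3 gives $y_k^n=H_{k+1}$ for $k<N-1$. Thus $x_k^{t_k}=H_k$ for all $k\le N-1$.

We need two estimates:

$$y_k^j\ge0,\qquad S_k^j+y_k^j\le H_k,\tag{11}$$

$$G_k\le\varepsilon a_kS_k^n\qquad(k<N-1).\tag{12}$$

Nonnegativity is clear for $j\le n$. Now let $k=N-1$ and $j=2n-i$, with $3\le i<n$. Then $y_k^j$ has the sign of

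$$G_k\frac{\tan i\varphi}{\tan\varphi}-J_k\ \ge\ 3G_k-J_k\ >\ 0.$$

Next, $J_k\le\omega^2H_k$. In both cases, Lemma 3 therefore gives $S_k^j\le(1-2\omega)H_k$ and $y_k^j\le\omega H_k$. This proves (11).

For $k<N-1$, we have $\varepsilon a_k=\omega^2(1-\omega/2)$. Hence

$$\varepsilon a_kS_k^n-G_k=-\frac\omega2G_k+\Big(1-\frac\omega2\Big)^2\omega^3H_k\cos^{n-1}\varphi\ \ge\ \Big(\frac12-2\omega\Big)\omega^3H_k,$$

which proves (12).

Compute the multipliers of the candidate from the first line of (2), and put

$$P_k=\frac{\lambda_k^{t_k}}{q_k}=b\sum_{t<t_k}x_k^t+a_kH_k.$$

We now choose $c_1=0$ and $c_{k+1}=\varepsilon P_k-G_k$. Since $P_k\ge a_kH_k$,

$$c_{k+1}\ge\tfrac52\omega^3H_k,\qquad c_N\ge\tfrac12\omega^2H_{N-1}.\tag{13}$$

*Step 3: Verification.* Along the candidate,

$$\begin{aligned}&0\le w_k^t\le\omega^2H_k&&(t<t_k),\\ &w_k^{t_k}=P_k+a_kH_k\ge2H_k,\\ &w_k^{t_k+j}=P_k-a_k(S_k^j+y_k^j)\ge0&&(j\ge1).\end{aligned}$$

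For $k=1$, the first line follows from $w_1^0=2b$. For $k>1$ and $t<t_k$, the value $w_k^t$ is either zero or of the form $b(S_{k-1}^j+y_{k-1}^j)$. By (11), it is at most $bH_k/r\le\omega^2H_k$. The inequality in the third line also follows from (11).

For agent 1, equation (10) gives $x_1^1=1-2b$ and then zero at all later times. For agent $k+1$, we evaluate the bracket in (10) in five cases.

1. If $t<t_k$, it is at most $\omega^4H_k-c_{k+1}$, which is negative by (13).
2. If $t=t_k$, then $w_{k+1}^t=0$. The bracket equals $G_k+J_k=y_k^1$.
3. Let $t=t_k+j$ with $1\le j<n_k$. Then $w_{k+1}^t=b(S_k^j+y_k^j)$ if $k<N-1$, and $w_{k+1}^t=0$ otherwise. By the choice of $a_k$, the bracket equals $y_k^j+G_k-\omega^2(S_k^j+y_k^j)=y_k^{j+1}\ge0$.
4. If $k<N-1$ and $t=t_{k+1}$, it is at most $-H_{k+1}+G_k-\varepsilon a_kS_k^n$, which is negative by (12).
5. If $k<N-1$ and $t>t_{k+1}$, it is at most $G_k-\varepsilon a_kS_k^n\le0$.

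Thus the candidate is the trajectory of (2).

*Step 4: The gap.* We use the saddle point $(0,0)$, so $R^2=q_1(1+b)$. The gain per edge is

$$\frac{q_{k+1}H_{k+1}^2}{q_kH_k^2}=\Lambda r^2\ge a(1-8\omega)\ge\sigma(1-10\omega).\tag{14}$$

By Lemma 3,

$$S_{N-1}^{2n-3}\ge\tfrac12(1-3\omega)\big(1+\cos^{2n-3}\varphi\,\cos3\varphi\big)H_{N-1}\ge(1-5\omega)H_{N-1}.$$

All objectives are nonnegative, and $f_N$ is linear on $[0,\infty)$. So (13) gives

$$T\cdot\mathrm{gap}_T\ge Tf_N(\bar x_N^T)=q_Nc_NS_{N-1}^{2n-3}\ge\tfrac12a(1-5\omega)\,q_{N-1}H_{N-1}^2.$$

Using (14) and $(1-2b)^2/(1+b)\ge1-\omega$, we obtain

$$\frac{Tf_N(\bar x_N^T)}{R^2}\ge\tfrac12\sigma(1-8\omega)\big[\sigma(1-10\omega)\big]^{N-2}>\tfrac12\Big[\sigma\Big(1-\frac{16}n\Big)\Big]^{N-1}.$$

Since $\bar x_N^T>0$, this strict inequality survives the smoothing in Lemma 2. The second inequality of the theorem follows from $1-16/n\ge1-\frac25(\sigma-1)\ge\sigma^{-1/2}$ on $[1,4/3]$. ∎

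*Proof of Corollary 3:* Use the infinite path, with the nonsmooth objectives and with every edge treated as in the case $k<N-1$. Steps 1–3 apply unchanged, and every iterate has finite support.

Pass to the variables $Q^{1/2}x$ and $\bar\rho^{-1/2}\lambda$. The proximal matrix becomes $I$, and the penalties become $\bar\rho^{-1}\rho^t$. The constraint operator becomes $\bar\rho^{1/2}AQ^{-1/2}$, whose squared norm is at most $\sigma$. The objective is a sum of nonnegative closed convex functions of single coordinates, each vanishing at zero. It is therefore proper, closed and convex on $\ell^2$. The squared norm of the state at time $t_k$ is $q_kH_k^2$, which tends to infinity by (14). ∎

### D. Proof of Theorem 4

We replace each heavy agent by many identical ones. Take the path of Appendix C with $K\ge2$ agents. Form the rooted tree with $K$ levels in which every non-leaf has $\Lambda$ children.

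Every agent has $q_i=2$. An agent on level $k$ has objective $2c_kx$ on $x\ge0$. An edge from level $k$ to level $k+1$ has penalty $2b/\Lambda$ before $t_k$, and penalty $2a_k/\Lambda$ from then on. We take $\bar\rho=(2a/\Lambda)I$. Applying (9) to every parent-child pair again gives $\bar L\preceq a(1+\sqrt\varepsilon)^2Q\preceq\sigma Q$.

Start with the root at $1$ and all other agents at $0$. The states stay constant on each level and obey (10). Level $k$ has $\Lambda^{k-1}$ agents, so $R^2$ and the gap equal those of the path. After smoothing, we have $T\cdot\mathrm{gap}_T\ge\frac12\sigma^{(K-1)/2}R^2$ at $T=nK-2$. The theorem follows from $2\le\Lambda\le n^2$ and $2^{K-1}\le N\le2\Lambda^{K-1}$. ∎

### E. Proof of Theorem 5

Here a slightly tilted wall plays the part of the heavy agent. It slowly turns a multiplier into a displacement, which a weak edge then hands to a fresh agent.

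We first work with $Q=I$, allow zero penalties, and use indicator functions of closed convex cones in $\mathbb R^2$. Fix $1<s<\sigma$. An edge is *strong* if its final penalty is $s/2$, and *weak* if its final penalty is below $(\sigma-s)/4$.

**Lemma 4.** *For $k\ge0$ and $0<\delta<1$, there is such a system on $4(k+1)$ agents, with nondecreasing penalties, four input agents, one output agent and a unit vector $e$, having the following properties.*

1. *The edges consist of a matching of strong edges that avoids the output, together with weak edges. Each agent meets at most two weak edges, and each input meets at most one.*
2. *The points $e,e,-e,-e$ lie in the respective cones of the inputs. Suppose that the inputs start there, and that all other states and $\lambda^{-1}$ are zero. Then the squared norm of the output exceeds $(1-\delta)s^k$ at some time.*

*Proof:* For $k=0$, take four unconstrained agents and no edges.

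Given a system for $k$, choose a unit vector $e'\perp e$. Add four new inputs, indexed by $(\alpha,\beta)\in\{\pm1\}^2$. Agent $(\alpha,\beta)$ starts at $\alpha e'$ and has the cone

$$\{x:\ \alpha\langle e',x\rangle\cos\psi+\beta\langle e,x\rangle\sin\psi\ge0\}.$$

Join $(1,\beta)$ to $(-1,\beta)$ by a strong edge that is active from time $0$. All other penalties are zero for now.

*Phase 1.* By symmetry, agent $(\alpha,\beta)$ is at $\alpha z^te'+\beta p^te$, with $(z^0,p^0)=(1,0)$. Put $m^t=s\sum_{i=0}^tz^i$. The multiplier on each new edge is $m^te'$. The point $(z^{t+1},p^{t+1})$ is the projection of $(z^t-m^t-sz^t,\ p^t)$ onto the half-plane $z\cos\psi+p\sin\psi\ge0$.

For a large integer $n$, take $\varphi$ and $\omega$ as in Lemma 3, and choose a small $\psi>0$ with $s\sin^2\psi=\omega^2$. The first projection lands on the boundary. While the projections remain active, we have $(z^t,p^t)=y^t(-\sin\psi,\cos\psi)$, where $y^t$ solves (8) with

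$$G=s\sin\psi,\qquad J=(s-1)\sin\psi.$$

The projection at time $t\ge1$ lands on the boundary provided that $\omega^2(S^t+y^t)\le G$. Since $J\le G$, Lemma 3 shows that this holds if $\cos^t\varphi\,\cos t\varphi\ge3\omega$. For large $n$, this is true for all $t\le n-4$.

At $t=n-4$, Lemma 3 gives, as $n\to\infty$,

$$z^t\to0,\qquad p^t\to\frac G\omega=\sqrt s,\qquad m^{t-1}=\frac{G-\omega^2S^{t-1}}{\sin\psi}\to0.$$

We end Phase 1 at this time. We analyze the other two phases from the limiting state, with $\psi=0$.

*Phase 2.* Match each agent $(\alpha,\beta)$ to an old input whose prescribed starting point is $\beta e$. Give these four edges the penalty $\frac12\sin^2\chi$, where $\chi=\pi/(2\ell)$ and $\ell$ is a large integer.

Count time from the start of this phase. The two ends of each such edge are at $\frac12\beta(\sqrt s\pm v^t)e$. Here $v^t$ is the term $y^{t+1}$ of (8) with angle $\chi$, $G=0$ and $J=\sqrt s$, that is,

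$$v^t=\sqrt s\,\cos^{t-1}\chi\,\cos\big((t+1)\chi\big).$$

Indeed, $|v^t|\le\sqrt s$, so all these points lie in their cones. The two ends of each new strong edge agree, so those edges exert no force. At $t=2\ell$, we have $v^t=-\sqrt s\cos^{2\ell}\chi$. The previous multipliers on the matching edges are proportional to $S^{2\ell}=0$.

*Phase 3.* Now run the schedule of the old system. As $\ell\to\infty$, the state at the start of this phase tends to $\sqrt s$ times the prescribed start of the old system, with the new agents at zero. The four matching penalties also tend to zero, so these edges are weak for large $\ell$.

The iteration is positively homogeneous. Over a fixed number of steps, it is also continuous in the state, the penalties and $\psi$. So for large $\ell$, the squared norm of the output exceeds $(1-\delta)s^{k+1}$. Fix such an $\ell$. Phases 2 and 3 now have fixed length, so the strict inequality persists after the actual Phase 1 when $n$ is large. ∎

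To prove the theorem, take the system of Lemma 4 and prepend one step in which all penalties are zero. Let the output be at $\xi$ at time $T-1$, where $\|\xi\|^2>(1-\delta)s^k$.

Add one agent that starts at zero and has objective $\frac12\max\{0,\langle\xi,x\rangle\}$. Join it to the output by an edge whose penalty jumps from $0$ to $1/2$ at time $T-1$. This agent stays at zero until then. Its next proximal step is applied to the point $\xi$ and returns $\xi/2$. Its contribution to $T\cdot\mathrm{gap}_T$ is therefore $\|\xi\|^2/4$.

The new edge and the strong edges form a matching, whose Laplacian has norm at most $s$. The Laplacian of the weak edges has norm less than $\sigma-s$. Hence $\bar L\prec\sigma I$.

Add agents with zero objective and zero initial state until there are $N$ agents. Add edges with zero penalty to make the graph connected. Then replace every zero penalty by a small positive number, and apply Lemma 2. For sufficiently small perturbations, Conditions A and B($\sigma$) hold, $R^2$ is arbitrarily close to $4$, and the first $T$ iterates change arbitrarily little.

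Choosing $s$ close to $\sigma$ and $\delta$ close to zero gives both inequalities of the theorem. Finally, multiply $Q$, the penalties and the objectives by $2$. This makes every $\gamma_i=1$, and changes neither the states nor $T\cdot\mathrm{gap}_T/R^2$. ∎
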